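# Nonstochastic Bandits with Unknown Distributed Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonstochastic bandits with composite anonymous feedback when the $K$ arms are grouped into $G$ known channels. Each channel spreads its losses over $d+1$ rounds according to a fixed but unknown lag profile. To our knowledge, the best previous regret bound over $T$ rounds is of order $\sqrt{dKT}$, even for $G=1$. We prove that, once $T$ exceeds a polynomial in $K$ and $d$, the minimax regret is $\sqrt{(K+Gd)T}$ up to logarithmic factors. The delay is therefore paid once per channel rather than once per arm. With a single channel, anonymous feedback has the same rate as individually reported delayed feedback. The profiles are arbitrary, and in general they cannot be identified from the observations.

## 1 Introduction

An advertisement keeps producing sales for days after it is shown, and the advertiser often sees only the daily total. Cesa-Bianchi, Cesari, Colomboni, Gentile and Mansour (2022) model this as a nonstochastic bandit with *composite anonymous feedback*. An oblivious adversary splits each loss among $d+1$ consecutive rounds, and the player observes the sum of the pieces that fall due. They show that the minimax regret is $\sqrt{dKT}$ up to a logarithmic factor. When delayed losses are reported one by one, the rate is only $\sqrt{(K+d)T}$ (Cesa-Bianchi et al., 2016).

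The lower bound behind this separation changes the split from round to round. The usual description of advertising carryover, the distributed lag or adstock model (Koyck, 1954; Broadbent, 1979), instead gives each medium a fixed *lag profile*. Dekel et al. (2014a) handle a single known profile by inverting it.

An unknown profile can be neither inverted nor estimated in advance. Take any two profiles $h,h'$ and any sequence $x$ with values in $[0,1]$. Profile $h$ with losses $h'*x$ on every arm produces the same observations as profile $h'$ with losses $h*x$. This leaves open whether the product $dK$ comes from the player's ignorance of the split or from the adversary's freedom to vary it.

We show that ignorance alone does not produce it. With $G$ channels, each with its own unknown profile, our algorithm has regret
$$\widetilde O\Big(\sqrt{(K+Gd)T}+Kd+\sqrt{GK}\,d^3\Big)$$
against arbitrary oblivious losses (Theorem 1). A lower bound (Theorem 2) matches this up to logarithmic factors whenever $T\ge Kd^2+Gd^6$. The table compares the minimax rates for long horizons, omitting logarithms.

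| Feedback | Regret | Reference |
|---|---|---|
| Delayed, reported individually | $\sqrt{(K+d)T}$ | Cesa-Bianchi et al. (2016) |
| Anonymous, arbitrary split | $\sqrt{dKT}$ | Cesa-Bianchi et al. (2022) |
| Anonymous, one unknown profile | $\sqrt{(K+d)T}$ | this paper |
| Anonymous, $G$ unknown profiles | $\sqrt{(K+Gd)T}$ | this paper |

The proof starts from the fact that every profile acts on a sinusoid by multiplying it by a complex number. If the probability of playing an arm oscillates at a fixed random frequency, the unknown profile reduces to that single number. We guess its phase, and a scale-free forecaster absorbs its modulus.

This gives one measurement about every $d$ rounds, which is too few when the arms differ greatly. Large differences, however, reveal the profile. We prove that at all times either a reference arm is nearly optimal within its channel, or the data contain a rough estimate of the profile, which we call a *pilot*. A pilot is too coarse for inversion, but it suffices to run an adaptive filter whose output can replace the individual losses. Finally, a master algorithm chooses among the channels.

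**Further related work.** Anonymous feedback with stochastic rewards was studied by Pike-Burke et al. (2018). Wang et al. (2021) and Wan et al. (2022) obtain $T^{2/3}$ rates when the split is chosen adaptively. Zimmert and Seldin (2020) give optimal bounds for individually reported delays.

Several of our tools are borrowed. Sinusoidal probing is the lock-in detection of experimental physics, and the adaptive filter is a regularized version of that of Capon (1969). Lemma 1 combines a window in the style of Ingham (1934) with a crude form of Cartan's estimate for polynomials. The random placement of experiments follows Dekel et al. (2014b) and Cesa-Bianchi et al. (2022). The master is a variant of Corral (Agarwal et al., 2017), and the bias term in our loss estimates comes from Exp3.P (Auer et al., 2002).

## 2 Preliminaries

The arms $[K]$ are partitioned into $G$ known nonempty channels, and $c(i)$ is the channel of arm $i$. Before the game, the adversary fixes losses $\ell_t(i)\in[0,1]$. For each channel it also fixes a *profile*, that is, a probability vector $h^c=(h^c_0,\dots,h^c_d)$. In round $t$ the player chooses $I_t$, incurs $z_t=\ell_t(I_t)$, and observes only
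$$y_t=\sum_{s=0}^{\min\{d,t-1\}}h^{c(I_{t-s})}_s z_{t-s}.$$
This is composite anonymous feedback with components $\ell_t^{(s)}(i)=h_s^{c(i)}\ell_t(i)$. The player knows $d$ and $T$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T z_t-\min_i\sum_{t=1}^T\ell_t(i).$$
Measuring it with composite losses would change it by at most $d$.

We assume $2\le K\le T$ and $1\le d\le T$. Let $\lambda=\ln(KT)$. The notation $\widetilde O,\widetilde\Omega$ hides absolute constants and powers of $\lambda$. We write $\mathrm e(x)=\exp(\sqrt{-1}\,x)$ and $\hat h(\theta)=\sum_u h_u\mathrm e(-\theta u)$, and similarly for other sequences. Finite sequences are extended by zeros.

Suppose $y=h*z$ for a single profile $h$. An *equalizer* is a vector $g=(g_{-d},\dots,g_{2d})$. Its *output* $x$ and its *response* $f$ are defined by
$$x_u=\sum_s g_sy_{u+s}=\sum_{|j|\le2d}f_jz_{u+j},\qquad f_j=\sum_s g_sh_{s-j}.$$
The response has $m=4d+1$ coordinates. The next two lemmas are proved in Appendix A.

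**Lemma 1.** *Let $D=\lceil4d(1+\ln 4d)\rceil$.*

*(a) There are an integer $L$ with $D\le L=O(D\ln D)$ and a sequence $w$ supported on $\{d,\dots,2L-1\}$, both depending only on $d$, such that $\sum_{a\in\mathbb Z}w_{u+aL}=1$ for all $u$, and $|\hat w(\theta)|\le e^{2\pi}Le^{-2D|\theta|}$ for $|\theta|\le\pi$.*

*(b) For every profile $h$, a uniform $\omega\in[0,2\pi)$ satisfies the following with probability at least $1/2$: $\hat h(\omega)\ne0$, and $|\hat h(\omega-\theta)|\le|\hat h(\omega)|e^{D|\theta|}$ for all $\theta$.*

**Lemma 2.** *Every profile has an equalizer $g^\star$ with $f_0=1$, $\|f\|_2\le2$, and $\|x\|_2\le2\|z\|_2$ for all $z\in\ell^2(\mathbb Z)$.*

Note that $9d\le L=\widetilde O(d)$.

We also use the forecaster AdaHedge (de Rooij et al., 2014, Theorem 6). On any finite sequence of loss vectors in $\mathbb R^k$, its regret is at most
$$2\sqrt{\mathsf V\ln k}+\mathsf R\big(\tfrac43\ln k+2\big).\tag{1}$$
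Here $\mathsf V$ is the sum of the variances of the losses under the forecaster's own distributions, and $\mathsf R$ is the largest difference between two entries of the same loss vector.

## 3 The LagWrapper Algorithm

By splitting large channels, which at most doubles $G$, we may assume that each channel has at most $k$ arms, where $Gk\le4K$. For a large absolute constant $C$, set
$$n=\Big\lceil25L^4\lambda+\frac T{2GL}\Big\rceil,\quad T'=4Ln,\quad \Gamma=C\lambda^C\big(\sqrt{(k+d)T'}+kd\big),\quad\beta=\lambda\Gamma .$$

### 3.1 Frames and the master

*Block* $b\ge0$ consists of rounds $bL+1,\dots,(b+1)L$, and $\Lambda_b(i)$ is the total loss of arm $i$ in it. For $1\le a\le N=\lfloor T/L\rfloor-3$, *frame* $a$ consists of blocks $a-1,\dots,a+2$. Its *core* consists of blocks $a$ and $a+1$. Within a frame we number the rounds $u=-L,\dots,3L-1$, so the core is $0\le u<2L$.

Draw independent fair bits $B_{-2},\dots,B_N$. Frame $a$ is *active* if $B_a=1$ and $B_{a-1}=B_{a-2}=B_{a-3}=0$. Active frames are disjoint.

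Each channel $c$ has a *learner*, which maintains a *recommendation* $p^c$, a distribution on the channel. The master maintains a distribution $Q$ on channels, initially uniform. It also maintains numbers $\rho_c$ and $\beta_c$, initially $2G$ and $2\beta$. A subscript $a$ on such a variable denotes its value after all active frames of index at most $a-4$ have been processed.

The *default play* in block $b$ draws $c\sim Q_{b+1}$ and $I_t\sim p_b^c$ afresh in each round. It is used outside active frames. In an active frame $a$, the master draws one channel $c\sim Q_a$ and takes one of three steps.

1. With probability $1/2$, it makes a *comparison*. It draws arms from $p^c_{a-1}$ in block $a-1$ and uses the default play afterwards. Let $Y\le3L$ be the sum of the observations in blocks $a-1$ and $a$. Set $\hat y(c')=Y\,\mathbb I\{c'=c\}/Q(c)$ and $\psi(x)=x-1-\ln x$. The master replaces $Q$ by the distribution $Q'$ with all entries at least $1/(GT)$ that minimizes
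$$\langle Q',\hat y\rangle+\sum_{c'}\beta_{c'}\,\psi\big(Q'(c')/Q(c')\big).$$
If $1/Q'(c)>\rho_c$, it doubles $\rho_c$, subtracts $\beta/(2\lambda)$ from $\beta_c$, and starts a new learner for $c$.
2. With probability $1/(2\rho_cQ(c))$, it *gives* the frame to the learner of $c$.
3. Otherwise, it draws arms from $p^c_b$ in each block $b$ of the frame.

A learner plays only arms of its own channel. So in a frame given to it, $y_u=(h*z)_u$ for $u\ge d-L$, where $h$ is the channel's profile. For an equalizer $g$, define the observable *energy* of frame $a$ by
$$\mathcal E_a(g)=\sum_{u=-2d}^{2L+2d-1}x_u^2 .$$
Let $\mathcal E(g)$ be its sum over the frames the learner has received so far.

### 3.2 The search phase of a learner

Fix a reference arm in the channel and call it arm $1$. Put $\Delta_u(i)=\ell_u(i)-\ell_u(1)$. Throughout this phase the learner recommends arm $1$.

The learner draws $\lceil4\lambda\rceil$ independent uniform frequencies. For each frequency $\omega$ and each rotation $\tau\in\{\pm1,\pm\sqrt{-1}\}$, it runs a copy of AdaHedge on the channel. A *source* is either the uniform distribution on the channel, or the average of that distribution and the current distribution of one forecaster. Let $\Phi$ be the set of *patterns* $\cos(\pi ju/L)$ and $\sin(\pi ju/L)$ on the core, for $0\le j\le\lceil(L/D)\ln(e^{2\pi}LT')\rceil$.

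There are $M=O(\lambda^3)$ *types* of experiment: one for each forecaster, and one for each pair of a source and a pattern. In each frame it receives, the learner picks a type uniformly at random and draws an arm $A$ from the corresponding source $q$. It plays $A$ in some core rounds, chosen independently with the probabilities below, and arm $1$ in all other rounds.

**Probing, for forecaster $(\omega,\tau)$.** Draw a uniform phase $\vartheta$. Play $A$ in core round $u$ with probability $(1+\cos(\omega u+\vartheta))/2$. Compute
$$U=4\sum_u w_u\,\mathrm e(-\omega u-\vartheta)\,y_u ,$$
and give the forecaster the loss vector $i\mapsto\mathbb I\{A=i\}\operatorname{Re}(\tau U)/q(i)$.

**Calibration, for source $q$ and pattern $\varphi$.** Draw independent fair signs $\zeta$ and $\xi_u$. Play $A$ in core round $u$ with probability $\frac12+\frac14(\xi_u+\zeta\varphi_u)$. With $Y=\sum_{u=0}^{2L+d-1}y_u\le 3L$, compute
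$$\sigma=4\zeta Y,\qquad \nu=8\zeta Y^2\sum_u\varphi_u\xi_u,\qquad v_s=4\sum_u\varphi_u\xi_uy_{u+s}\quad(-3d\le s\le4d).$$

Let $C_1$ be a large absolute constant. The phase ends as soon as the sums over the frames of one calibration type satisfy either of two conditions.

- If $|\sum\sigma|\ge C_1\sqrt{LT'\lambda}$, output $\tilde h=\sum v\big/\sum\sigma$.
- Otherwise, if $\sum\nu\ge C_1T'$, output $\tilde h=\sum\sigma v\big/\sum\nu$.

The first condition detects a cumulative difference between arms. The second detects large differences whose signs cancel over time.

**Definition 1 (Pilot).** For an equalizer $g$, let $\tilde f_j=\sum_sg_s\tilde h_{s-j}$ for $|j|\le2d$. Let $\|g\|^2=\mathcal E(g)/T'+\|f\|_2^2/m$, with $\mathcal E$ evaluated at the end of the search phase. We call $\tilde h$ a *pilot* if
$$|\tilde f_j-f_j|\le0.01\,(|f_j|+\|g\|)\qquad\text{for all }g\text{ and all }|j|\le2d.$$

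### 3.3 The equalized phase of a learner

Set $\eta=1/\sqrt{(k+L)T'}$ and $p_{\min}=16\eta^2L^3$. The recommendation $p$ starts at the uniform distribution. On receiving frame $a$, the learner forms the symmetric matrix $V$ and the equalizer $g$ defined by
$$g'^{\top}Vg'=\mathcal E(g')/T'+\tilde f_0'^{\,2}+\|\tilde f'\|_2^2/m\quad\text{for all equalizers }g',\qquad g=V^{-1}\tilde h.$$
Here $\tilde h$ is restricted to the coordinates $-d,\dots,2d$.

The learner draws arms independently from $p^c_b$ in each block $b$ of the frame. In block $a$ this distribution is $p$. From the output $x$ of $g$, it computes
$$\hat\Lambda_i=\sum_{u=0}^{L-1}\frac{\mathbb I\{I_u=i\}x_u}{p_i},\qquad X=\sum_{u=0}^{L-1}(x_u^2+4),\qquad\tilde\Lambda_i=\max\Big\{\hat\Lambda_i,-\frac1{2\eta}\Big\}-\frac{\eta X}{p_i}.$$
It replaces $p$ by the distribution $p'$ with all entries at least $p_{\min}$ that minimizes $\eta\langle p',\tilde\Lambda\rangle+\mathrm{KL}(p',p)$.

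A learner *freezes* after receiving $n$ frames in total, or if $V$ is singular. It then stops updating and only draws arms from $p_b^c$.

## 4 Upper Bound

**Theorem 1.** *For all profiles and all losses, LagWrapper satisfies*
$$R_T=\widetilde O\Big(\sqrt{(K+Gd)T}+Kd+\sqrt{GK}\,d^3\Big).$$

Let $\mathcal H_a$ be generated by the bits up to $B_{a-4}$ and by the history up to the end of the last active frame of index at most $a-4$. Variables of the algorithm with subscript $a$ are $\mathcal H_a$-measurable, while $B_{a-3},\dots,B_a$ are independent of $\mathcal H_a$. Hence
$$\mathbb P(a\text{ is a comparison}\mid\mathcal H_a)=\frac1{32},\qquad\mathbb P(a\text{ is given to }c\mid\mathcal H_a)=\frac1{32\rho_c}.\tag{2}$$
If frame $a$ is active, the three preceding frames are not. The values with subscript $a$ are then the current ones.

The *lifetime* of a learner is the interval of indices $a\in[N]$ for which it is the current learner according to $\mathcal H_a$. The value $\rho=\rho_c$ is constant on it. In Lemmas 3 to 6 we fix a learner and condition on the history at its start, before its frequencies are drawn.

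**Lemma 3 (Search).** *Let $\mathcal A$ be the interval of indices $a$ in the lifetime at which, according to $\mathcal H_a$, the learner is searching and not frozen.*

*(a) Over its search frames, its expected loss exceeds that of arm $1$ by $\widetilde O(\sqrt{dT'})$.*

*(b) For every arm $i$ of the channel, $\mathbb E\sum_{a\in\mathcal A}(\Lambda_a(1)-\Lambda_a(i))\le\rho\,\widetilde O(\sqrt{(k+d)T'}+kd)$.*

**Proof.** Condition on the frequencies. For $\mathcal H_a$-measurable variables $F_a$, write
$$\mathsf S[F]=\frac1{32\rho M}\,\mathbb E\sum_{a\in\mathcal A}F_a .$$
By (2), this is the expected sum of $F_a$ over the search frames of any one type. In particular $\mathsf S[1]\le n$.

Let $\mu^\varphi(i)=\sum_u\varphi_u\Delta_u(i)$. In a calibration frame, equation (8) of Appendix B gives $\mathbb E[\sigma\mid A]=\mu^\varphi(A)$ and $\mathbb E[\nu\mid A]\ge\mu^\varphi(A)^2-2L$. The sums in the stopping rule exceed their thresholds by at most one term, and $|\sigma|\le12L$, $|\nu|\le144L^3\le T'$. So for every source $q$ and pattern $\varphi$,
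$$\big|\mathsf S[\langle q,\mu^\varphi\rangle]\big|=\widetilde O(\sqrt{dT'}),\qquad\mathsf S\Big[\sum_i\mu^\varphi(i)^2\Big]=O(kT').\tag{3}$$
The second bound uses the uniform source.

In every search frame, $A$ is played with marginal probability $1/2$ in each core round. Applying (3) to the constant pattern and summing over types proves (a).

*A good frequency.* Put $\bar\ell_u(i)=(\ell_u(i)+\ell_u(1))/2$. For frame $a$ define
$$\mathcal I_a(\omega)=\sum_{i}\sum_{\varphi\in\Phi}\Big(\Big|\sum_u\varphi_u\mathrm e(-\omega u)\bar\ell_u(i)\Big|^2+\Big|\sum_u\varphi_u\mathrm e(-2\omega u)\Delta_u(i)\Big|^2\Big).$$
This function depends only on the losses. By Parseval's identity, its mean over $\omega$ is at most $4Lk|\Phi|$.

Call $\omega$ *good* if it satisfies Lemma 1(b) and $\frac1N\sum_a\mathcal I_a(\omega)\le16Lk|\Phi|$. A uniform frequency is good with probability at least $1/4$. The learner therefore has a good frequency except with probability $1/T$, and the exception contributes at most $1$ to (b). Fix a good $\omega$. Since $N/(32\rho M)\le n$, we have $\mathsf S[\mathcal I]=\widetilde O(kT')$.

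*The effective window.* Let $\alpha=\hat h(\omega)$ and $\kappa_u=\sum_sw_{u+s}h_s\mathrm e(-\omega s)$. Then $\kappa$ is supported on the core, and
$$U=4\sum_u\kappa_u\mathrm e(-\omega u-\vartheta)z_u,\qquad\kappa_u+\kappa_{u+L}=\alpha\quad(0\le u<L).\tag{4}$$
Lemma 1 gives $|\hat\kappa(\theta)|=|\hat w(\theta)\hat h(\omega-\theta)|\le e^{2\pi}L|\alpha|e^{-D|\theta|}$ for $|\theta|\le\pi$. Fourier inversion on $\mathbb Z/2L\mathbb Z$ now yields
$$\kappa=\sum_{\varphi\in\Phi}\alpha_\varphi\varphi+\kappa^{\rm rem},\qquad|\alpha_\varphi|\le e^{2\pi}|\alpha|,\qquad\|\kappa^{\rm rem}\|_\infty\le|\alpha|/T'.\tag{5}$$
In particular $\|\kappa\|_\infty=\widetilde O(|\alpha|)$.

*Moments of $U$.* Given $A=i$ and $\vartheta$, the variance of $U$ is at most $4\|\kappa\|_2^2$, and its mean is
$$\sum_u\kappa_u\Delta_u(i)+4\sum_u\kappa_u\mathrm e(-\omega u-\vartheta)\bar\ell_u(i)+\sum_u\kappa_u\mathrm e(-2\omega u-2\vartheta)\Delta_u(i).$$
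Averaging over $\vartheta$ removes the last two sums. Moreover, (5) and the Cauchy–Schwarz inequality give
$$\sum_i\mathbb E\big[|U|^2\mid A=i\big]\le\widetilde O(|\alpha|^2)\Big(kL+\mathcal I_a(\omega)+\sum_{i,\varphi}\mu^\varphi(i)^2\Big).$$
By (3), applying $\mathsf S$ to the right side gives $\widetilde O(|\alpha|^2kT')$.

*The right forecaster.* Choose $\tau$ with $\alpha'=\operatorname{Re}(\tau\alpha)\ge|\alpha|/\sqrt2$. Let $r$ be the distribution of forecaster $(\omega,\tau)$. Its loss vector has mean
$$\chi(i)=\sum_u\operatorname{Re}(\tau\kappa_u)\Delta_u(i).$$
Since $q\ge r/2$ and $q\ge1/(2k)$, this loss vector has variance at most $2|U|^2/q(A)$ under $r$, and range at most $8k\|\kappa\|_1$. By (1) and Jensen's inequality,
$$\mathsf S[\langle r,\chi\rangle-\chi(i)]\le|\alpha|\,\widetilde O(\sqrt{kT'}+kd).$$
The vector $r$ equals $2q$ minus the uniform source. So (3) and (5) give $|\mathsf S[\langle r,\chi\rangle]|\le|\alpha|\widetilde O(\sqrt{dT'})$, and hence
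$$-\mathsf S[\chi(i)]\le|\alpha|\,\widetilde O\big(\sqrt{(k+d)T'}+kd\big).$$

Finally, $\mathcal A$ is an interval. By (4), $\sum_{a\in\mathcal A}\chi(i)$ differs from $\alpha'\sum_{a\in\mathcal A}(\Lambda_a(i)-\Lambda_a(1))$ by at most $2L\|\kappa\|_\infty$. Dividing by $\alpha'$ proves (b). ∎

The next lemma is proved in Appendix B.

**Lemma 4 (Calibration).** *If $C_1$ is large enough, the probability that the search phase outputs an $\tilde h$ that is not a pilot is at most $1/T$.*

**Lemma 5 (Equalization).** *Condition on a search phase that outputs a pilot. For every arm $i$ of the channel, the expected sum of $\langle p,\Lambda_a\rangle-\Lambda_a(i)$ over the frames received in the equalized phase before freezing is at most $\widetilde O(\sqrt{(k+d)T'})$.*

**Proof.** We first control the equalizers, and then the updates of $p$.

*The gain.* Write $\|g\|_V^2=g^\top Vg$. For every $g$, Definition 1 gives $\|\tilde f-f\|_2/\sqrt m\le0.02\|g\|$. By the triangle inequality, $\|g\|\le\|g\|_V+0.02\|g\|$. Using Definition 1 again with $j=0$, and $|\tilde f_0|\le\|g\|_V$, we obtain
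$$\|g\|\le2\|g\|_V,\qquad|\tilde f_0-f_0|\le0.04\|g\|_V.\tag{6}$$
Since $g\mapsto f$ is injective, $V$ is positive definite. It also follows that $\|\tilde h\|_{V^{-1}}\le1$ and $\|h\|_{V^{-1}}\le1.04$.

The equalizer $g^\star$ of Lemma 2 has energy at most $16L$ per frame. Thus $\mathcal E(g^\star)\le4T'$ at all times, and $\|g^\star\|\le2.2$. For this equalizer, Definition 1 gives $|\tilde f_0-1|\le0.032$ and $\|\tilde f\|_2/\sqrt m\le0.94$. So $\|g^\star\|_V^2\le6$, and
$$\|\tilde h\|_{V^{-1}}^2\ge\langle g^\star,\tilde h\rangle^2/\|g^\star\|_V^2\ge1/7.$$

Now let $g=V^{-1}\tilde h$, and call $\gamma=f_0=\tilde h^\top V^{-1}h$ its *gain*. Here $\tilde f_0=\|g\|_V^2\in[1/7,1]$. So (6) gives
$$0.1\le\gamma\le1.04,\qquad\|f\|_2^2\le4m,\qquad|x_u|\le2m.$$

*Variation and energy.* Number the frames of this phase by $j$. The matrices $V_j^{-1}-V_{j+1}^{-1}$ are positive semidefinite. By Cauchy–Schwarz and telescoping,
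$$\sum_j|\gamma_{j+1}-\gamma_j|\le\|\tilde h\|_{V_1^{-1}}\|h\|_{V_1^{-1}}\le1.04.$$
Let $W_j=V_{j+1}-V_j$. For any equalizer, (6) gives $\mathcal E_a(g)\le3Lm\|f\|_2^2\le12Lm^2\|g\|_V^2$. Hence $W_j\preceq V_j$, which implies $V_j^{-1}W_jV_j^{-1}\preceq2(V_j^{-1}-V_{j+1}^{-1})$. The equalizers actually used therefore have total energy $T'\sum_jg_j^\top W_jg_j\le2T'$. It follows that $\sum_jX_j\le3T'$.

*One update.* Condition on the past. The draws in the frame are independent, so $\mathbb E\hat\Lambda_i$ equals $\gamma\Lambda_a(i)$ plus a term that does not depend on $i$. Setting $I_{u'}=i$ changes $x_u$ by at most $|f_{u'-u}|$. Therefore
$$\mathbb E\hat\Lambda_i^2\le\frac2{p_i}\sum_u(\mathbb Ex_u^2+\gamma^2)+3\sum_{u\ne u'}(\mathbb Ex_u^2+\gamma^2+f_{u'-u}^2)\le\Big(\frac2{p_i}+6L\Big)\mathbb EX.$$
The truncation increases $\hat\Lambda_i$ by at most $\eta\hat\Lambda_i^2/2$. Since $X\le8L^3$, we also have $\eta^2X/p_i\le1/2$. These facts give $\eta\tilde\Lambda_i\ge-1$ and
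$$\mathbb E\tilde\Lambda_i\le\mathbb E\hat\Lambda_i+3\eta L\,\mathbb EX,\qquad\langle p,\tilde\Lambda\rangle\ge\langle p,\hat\Lambda\rangle-\eta kX,\qquad\mathbb E\sum_ip_i\tilde\Lambda_i^2\le(5k+12L)\mathbb EX.$$
For every feasible $p^\circ$, the standard exponential-weights inequality reads
$$\langle p-p^\circ,\tilde\Lambda\rangle\le\frac{\mathrm{KL}(p^\circ,p)-\mathrm{KL}(p^\circ,p')}\eta+\eta\sum_ip_i\tilde\Lambda_i^2 .$$
Taking expectations,
$$\gamma\langle p-p^\circ,\Lambda_a\rangle\le\frac{\mathrm{KL}(p^\circ,p)-\mathbb E\,\mathrm{KL}(p^\circ,p')}\eta+15\eta(k+L)\,\mathbb EX.$$

*Summation.* Divide by $\gamma$, which is fixed before the frame, and sum over frames. Each divergence is at most $\ln(1/p_{\min})=O(\lambda)$, and the sequence $1/\gamma_j$ has bounded size and total variation. Summation by parts bounds the total by $O(\lambda/\eta+\eta(k+L)T')$.

Let $p^\circ$ put mass $p_{\min}$ on each arm other than $i$. Replacing $p^\circ$ by arm $i$ costs at most $kp_{\min}nL\le4L^3\le\sqrt{LT'}$. ∎

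**Lemma 6 (One learner).** *For every arm $i$ of the channel, the expected sum of $\langle p^c_a,\Lambda_a\rangle-\Lambda_a(i)$ over the learner's lifetime is at most $\rho\Gamma$.*

**Proof.** The number of frames received is stochastically dominated by a binomial variable with mean $N/(4G)\le n/2$. By the Chernoff bound, it reaches $n$ with probability at most $e^{-n/8}\le1/T$. This event and the failure event of Lemma 4 together contribute at most $2$. Lemma 3(b) covers the search phase. By (2), the equalized phase contributes at most $32\rho$ times the bound of Lemma 5. ∎

**Proof of Theorem 1.** The optimality conditions of a comparison read
$$\frac1{Q'(c')}=\min\Big\{GT,\ \frac1{Q(c')}+\frac{\hat y(c')-\mu_0}{\beta_{c'}}\Big\}$$
for some $\mu_0\ge0$. So only the sampled coordinate $c$ can decrease, and $1/Q'(c)\le(1+Y/\beta_c)/Q(c)$.

Each $\rho_c$ doubles fewer than $\log_2T\le2\lambda$ times, so $\beta_c\ge\beta\ge3L$. One doubling therefore restores $\rho_c\ge1/Q(c)$, and the probabilities in Section 3.1 are valid. We also get $\langle Q-Q',\hat y\rangle\le9L^2/\beta$.

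Let $c^\star$ contain a best arm $i^\star$, and let $\rho^\star$ be the final value of $\rho_{c^\star}$. Let $Q^\circ$ put mass $1/(GT)$ on each other channel. Write $\mathcal D(Q)=\sum_c\beta_c\psi(Q^\circ(c)/Q(c))\ge0$. The mirror descent inequality gives
$$\langle Q-Q^\circ,\hat y\rangle\le\mathcal D(Q)-\mathcal D(Q')+9L^2/\beta.$$
Initially $\mathcal D\le2\beta G\lambda$, and lowering some $\beta_c$ cannot increase $\mathcal D$. At the last doubling of $\rho_{c^\star}$, if there is one, $Q^\circ(c^\star)/Q(c^\star)\ge\rho^\star/4$. Since $\psi(x)\ge x/2-1$, this doubling lowers $\mathcal D$ by at least $\frac\beta{2\lambda}(\rho^\star/8-1)$. If there is no doubling, then $\rho^\star=2G$.

In a comparison in frame $a$, the conditional mean of $\hat y(c)$ is $\langle p^c_{a-1},\Lambda_{a-1}\rangle$ plus a term that does not depend on $c$. Summing over comparisons and using (2),
$$\mathbb E\sum_{b=0}^{N-1}\Big(\sum_cQ_{b+1}(c)\langle p_b^c,\Lambda_b\rangle-\langle p_b^{c^\star},\Lambda_b\rangle\Big)\le O\Big(\beta G\lambda+\frac{LT}\beta\Big)-2\Gamma\,\mathbb E\rho^\star.\tag{7}$$

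The lifetimes of the learners of $c^\star$ partition $[N]$, and their values of $\rho$ sum to at most $2\rho^\star$. By Lemma 6, the recommendations $p^{c^\star}_b$ have expected regret at most $2\Gamma\,\mathbb E\rho^\star+O(L)$ against $i^\star$. This cancels the last term of (7).

It remains to compare the actual play with the default play. Throughout an active frame $a$ we have $Q_{b+1}=Q_a$. If every learner drew its arms from $p_b^c$, each arm in block $b$ would thus have the marginal law of the default play. Only search frames deviate from this. By Lemma 3(a), they cost $\widetilde O(\sqrt{dT'})$ per learner. A further cost of at most $L$ arises if $p^c_{a-1}$ in the learner's first frame belongs to its predecessor. There are $O(G\lambda)$ learners, and at most $4L$ rounds follow block $N-1$. Hence
$$R_T=\widetilde O\big(G\beta+LT/\beta+G\sqrt{dT'}\big).$$
Substituting $2T/G\le T'=\widetilde O(T/G+d^5)$ and $Gk\le4K$ gives the claim. ∎

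## 5 Lower Bound

**Theorem 2.** *For every partition into $G$ channels and every $T\ge K+Gd$, every algorithm has worst-case regret $\widetilde\Omega\big(\sqrt{(K+Gd)T}\big)$.*

**Proof.** If all profiles put their mass on lag $d$, the problem is a bandit with delay $d$. Its minimax regret is $\widetilde\Omega(\sqrt{(K+d)T})$ (Cesa-Bianchi et al., 2016). It remains to prove a bound of order $\sqrt{GdT/\ln T}$ for $G\ge2$.

Set $\varsigma^2=d/(32\ln(32T))$ and $\epsilon=\frac\varsigma3\sqrt{G/T}\le\frac13$. Let $W_1,W_2,\dots$ be independent $\mathcal N(0,\varsigma^2)$ variables, with $W_t=0$ for $t\le0$. Let
$$Z_t=\frac12+\frac1d\sum_{s=0}^{d-1}W_{t-s},$$
and let $\bar Z_t$ be $Z_t$ clipped to $[\frac14,\frac34]$. By a union bound, no clipping occurs with probability at least $15/16$.

Every arm of channel $c'$ has loss $(1+\epsilon_{c'})\bar Z_t$, and the channel's profile is proportional to $(1,\epsilon_{c'}/d,\dots,\epsilon_{c'}/d)$. Under hypothesis $0$, all $\epsilon_{c'}$ equal $\epsilon$. Hypothesis $c\in[G]$ differs only in that $\epsilon_c=0$.

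Consider the idealized observations
$$y_t=\frac12+\frac1d\sum_{s=0}^{d-1}O_{t-s},\qquad O_t=W_t+\epsilon_{c(I_{t-1})}\bar Z_{t-1},$$
where $O_t=W_t$ for $t\le1$. They equal the real observations when no clipping occurs.

Given the algorithm's random seed and the sequence $O$, each hypothesis determines $W$ recursively. Let $e_t$ be the difference between the values of $W_t$ determined by hypotheses $c$ and $0$. Up to sign, it is also the difference between the two conditional means of $O_t$. Clipping is 1-Lipschitz, so
$$|e_t|\le\epsilon\,\mathbb I\{c(I_{t-1})=c\}+\frac\epsilon d\sum_{s=1}^d|e_{t-s}|.$$
Let $N_c$ count the plays in channel $c$. Then $\|e\|_2\le\epsilon\sqrt{N_c}+\epsilon\|e\|_2$, so $\|e\|_2^2\le\frac94\epsilon^2N_c$. The chain rule gives, for the idealized laws,
$$\mathrm{KL}(\mathbb P_0,\mathbb P_c)\le\frac{9\epsilon^2}{8\varsigma^2}\,\mathbb E_0N_c.$$

By Pinsker's and Jensen's inequalities, the total variation distance averaged over $c$ is at most $1/4$. So for some $c$, in the real game, $\mathbb E_cN_c/T\le\frac1G+\frac14+\frac1{16}\le\frac{13}{16}$. Each play outside channel $c$ costs at least $\epsilon/4$. The expected regret is therefore at least $3\epsilon T/64=\Omega(\sqrt{GdT/\ln T})$. ∎

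For $G=K$, each hard instance uses only two distinct profiles. Knowledge of the partition is therefore essential in Theorem 1. Time invariance is essential too, because the $\widetilde\Omega(\sqrt{dKT})$ construction of Cesa-Bianchi et al. (2022) uses one time-varying profile shared by all arms.

## 6 Conclusions

For fixed unknown lag profiles and long horizons, the minimax regret under anonymous feedback is $\sqrt{(K+Gd)T}$ up to logarithms. As $G$ goes from $1$ to $K$, this rate moves from that of individually reported delays to that of arbitrary composite feedback.

Two questions remain. We have not determined the minimax regret for $T<Kd^2+Gd^6$, and we do not expect our additive terms to be tight. Also, as in the composite feedback model, observations are exact. Our algorithm uses frequencies at which $|\hat h(\omega)|$ may be very small, so observation noise would require a separate analysis.

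## Appendix A. Two Lemmas on Filters

**Proof of Lemma 1.** (a) Let $b^\star$ be the least power of two that is at least $D$. For each $b=2,4,\dots,b^\star$, take $\lceil37D/b\rceil$ copies of the uniform distribution on $\{0,\dots,b-1\}$. Let $w^0$ be the convolution of all these distributions, shifted right by $d$. Let $L-1$ be the largest point of its support. Then $D\le L=O(D\ln D)$.

If $\pi/b\le|\theta|\le2\pi/b$, the transform of each copy of length $b$ has modulus at most $1/(b\sin\frac\pi{2b})\le2^{-1/2}$. Hence
$$|\hat w^0(\theta)|\le e^{-4\pi D/b}\le e^{-2D|\theta|}.$$
If $|\theta|\le\pi/b^\star$, then $|\hat w^0(\theta)|\le1\le e^{2\pi-2D|\theta|}$. The convolution $w$ of $w^0$ with the indicator of $\{0,\dots,L-1\}$ has all the required properties.

(b) Write $\hat h(\omega)=P(\mathrm e(-\omega))$, where $P$ is a nonzero polynomial of degree at most $d$. Let $r_j$ be the distance from $\mathrm e(-\omega)$ to the $j$-th root of $P$. Then
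$$|\hat h(\omega-\theta)|\le|\hat h(\omega)|\prod_j(1+|\theta|/r_j)\le|\hat h(\omega)|\exp\Big(|\theta|\sum_j1/r_j\Big).$$
We have $\mathbb P(r_j\le x)\le x$ for all $x>0$. So all $r_j$ exceed $1/(4d)$ with probability at least $3/4$, and $\mathbb E\min\{1/r_j,4d\}\le1+\ln4d$. By Markov's inequality, $\sum_j\min\{1/r_j,4d\}\le D$ with probability at least $3/4$. The claim holds on the intersection of these two events. ∎

**Proof of Lemma 2.** Let $J$ be an interval of $2d+1$ integers. The $d+1$ functionals $z\mapsto y_t$ with $\{t-d,\dots,t\}\subseteq J$ are linearly independent, being shifts of a nonzero vector. Let $\Pi_J$ be the orthogonal projection of $\ell^2(\mathbb Z)$ onto their span, and set
$$F=\frac1{d+1}\sum_J\Pi_J.$$
Each $\Pi_J$ is dominated by the coordinate projection onto $J$, and each integer lies in $2d+1$ intervals. So $0\preceq F\preceq2I$.

The operator $F$ commutes with shifts, and its diagonal entries equal $\operatorname{tr}\Pi_J/(d+1)=1$. Finally, $(Fz)_u$ is a linear combination of $y_{u-d},\dots,y_{u+2d}$. Its coefficients form the required $g^\star$. ∎

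## Appendix B. Proof of Lemma 4

**Means in one frame.** Fix a calibration frame, and condition on the past and on $A$. On the core, put $\Delta_u=\Delta_u(A)$, $\delta_u=\varphi_u\Delta_u$ and $\mu=\sum_u\delta_u$. For any $f\in\mathbb R^m$, define $x_u=\sum_jf_jz_{u+j}$, the corresponding energy $\mathcal E_a$, and
$$v(f,j)=4\sum_u\varphi_u\xi_ux_{u-j}.$$
When $f$ is the response of $g$, this equals $\sum_sg_sv_{s-j}$. The variable $Y$ is the sum of the core values $z_u$ plus a constant.

Given $\zeta$, the pairs $(\xi_u,z_u)$ are independent. We have $\mathbb E[\xi_uz_u\mid\zeta]=\Delta_u/4$ and $\mathbb E[\zeta z_u]=\delta_u/4$, and $\mathbb E[\xi_uz_u^2\mid\zeta]$ does not depend on $\zeta$. So, among monomials of degree at most two in $z$, only $z_uz_{u'}$ with $u'\ne u$ can be correlated with $\zeta\xi_u$. For these, $\mathbb E[\zeta\xi_uz_uz_{u'}]=\Delta_u\delta_{u'}/16$. It follows that
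$$\mathbb E\sigma=\mu,\qquad\mathbb E[v(f,j)\mid\zeta]=f_j\mu,\qquad\mathbb E\nu=\mu^2-\|\delta\|_2^2,\tag{8}$$
and that $\mathbb E[\sigma v(f,j)]=\sum_{u\ne u'}\delta_u\delta_{u'}(f_j+f_{u'-u+j})$. Since $\sum_{u'}f_{u'-u+j}\delta_{u'}=4\mathbb E[\zeta x_{u-j}]$, Cauchy–Schwarz gives
$$\big|\mathbb E[\sigma v(f,j)-f_j\nu]\big|\le2L|f_j|+4\sqrt{2L\,\mathbb E\mathcal E_a}.\tag{9}$$

**Variance in one frame.** We claim that
$$\operatorname{Var}v(f,j)\le96\,\mathbb E\mathcal E_a.\tag{10}$$
By (8), it suffices to prove this conditionally on $\zeta$. Write $x_{u-j}=f_j(z_u-\mathbb Ez_u)+x'_u$, where $x'_u$ is independent of $(\xi_u,z_u)$.

The sum $\sum_u\varphi_u\xi_uf_j(z_u-\mathbb Ez_u)$ has independent terms. Its variance is at most $f_j^2\sum_u\operatorname{Var}z_u\le\mathbb E\mathcal E_a$.

In the second moment of $\sum_u\varphi_u\xi_ux'_u$, the diagonal terms total at most $\mathbb E\mathcal E_a$. For $u\ne u'$,
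$$\mathbb E[\xi_u\xi_{u'}x'_ux'_{u'}]=f_{u'-u+j}\,f_{u-u'+j}\,\mathbb E[\xi_uz_u]\,\mathbb E[\xi_{u'}z_{u'}].$$
Since $\mathbb E[\xi_uz_u]^2\le\operatorname{Var}z_u$, the off-diagonal terms total at most $\sum_{u,u'}f_{u'-u+j}^2\operatorname{Var}z_{u'}\le\mathbb E\mathcal E_a$. Combining the two sums proves (10).

**Concentration.** Fix a calibration type. All sums below run over its frames up to an arbitrary time, so they have at most $n$ terms. Let $\bar{\mathcal E}$ be the sum of the conditional expectations of $\mathcal E_a$.

By homogeneity, it suffices to check Definition 1 when $\|g\|=1$. Then $\mathcal E(g)\le T'$ and $\|f\|_1\le m\le L$. Recall that $T'\ge100L^5\lambda$.

Apply the maximal Azuma–Hoeffding inequality to the following quantities:

- $\sigma$, which is $O(L)$;
- $\nu$, which is $O(L^3)$;
- each coefficient of the quadratic form $f\mapsto\mathcal E_a$, which is $O(L)$;
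- each coefficient of the linear form $f\mapsto\sigma v(f,j)$, which is $O(L^2)$.

With probability at least $1-1/(2T)$, for all types, times, $j$ and $\|f\|_1\le L$, this gives
$$\Big|\sum(\sigma-\mu)\Big|=O\big(\sqrt{LT'\lambda}\big).\tag{11}$$
On the same event, each of $\sum\nu$, $\sum\mathcal E_a$ and $\sum\sigma v(f,j)$ is within $O(L^3\sqrt{n\lambda})=O(T')$ of the sum of its conditional means. In particular $\bar{\mathcal E}=O(T')$ when $\|g\|=1$.

Summing (9) and using Cauchy–Schwarz now yields
$$\Big|\sum\sigma v(f,j)-f_j\sum\nu\Big|\le O(T')\,(1+|f_j|).$$
If the second stopping condition holds, division by $\sum\nu\ge C_1T'$ shows that $\tilde h$ is a pilot.

For the first condition we use the following form of Freedman's (1975) inequality. If martingale differences are bounded by $1/\theta$ in absolute value, then with probability at least $1-2e^{-x}$ every partial sum has absolute value at most $x/\theta$ plus $\theta$ times the sum of the conditional variances.

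Here $|v(f,j)-f_j\mu|\le10L^2$, so we may take $\theta=\sqrt{L\lambda/T'}$. Take a union bound over types, over $j$, and over a $(T')^{-2}$-net of $\{\|f\|_1\le L\}$ in the $\ell^1$ norm. The net has $e^{O(L\lambda)}$ points. Passing to the nearest one changes the partial sums and $\bar{\mathcal E}$ by at most $1$. By (10), with probability at least $1-1/(2T)$, all $f$ in this ball satisfy
$$\Big|\sum\big(v(f,j)-f_j\mu\big)\Big|\le96\,\theta\bar{\mathcal E}+O(L\lambda/\theta).$$

When $\|g\|=1$, the right side is $O(\sqrt{LT'\lambda})$. Together with (11), this gives
$$\Big|\sum v(f,j)-f_j\sum\sigma\Big|\le O\big(\sqrt{LT'\lambda}\big)(1+|f_j|).$$
If the first stopping condition holds, division by $|\sum\sigma|\ge C_1\sqrt{LT'\lambda}$ shows that $\tilde h$ is a pilot. None of the implied constants depends on $C_1$, so a large enough $C_1$ works in both cases. ∎

## References

A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

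P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

S. Broadbent. One way TV advertisements work. *Journal of the Market Research Society*, 1979.

J. Capon. High-resolution frequency-wavenumber spectrum analysis. *Proceedings of the IEEE*, 1969.

N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora. Delay and cooperation in nonstochastic bandits. *COLT*, 2016.

N. Cesa-Bianchi, T. Cesari, R. Colomboni, C. Gentile, and Y. Mansour. Nonstochastic bandits with composite anonymous feedback. *JMLR*, 23(277):1–24, 2022.

S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.

O. Dekel, J. Ding, T. Koren, and Y. Peres. Online learning with composite loss functions. *COLT*, 2014a.

O. Dekel, E. Hazan, and T. Koren. The blinded bandit: Learning with adaptive feedback. *NIPS*, 2014b.

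D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

A. E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 1934.

L. M. Koyck. *Distributed Lags and Investment Analysis*. North-Holland, 1954.

C. Pike-Burke, S. Agrawal, C. Szepesvári, and S. Grünewälder. Bandits with delayed, aggregated anonymous feedback. *ICML*, 2018.

Z. Wan, X. Sun, and J. Zhang. Bounded memory adversarial bandits with composite anonymous delayed feedback. arXiv:2204.12764, 2022.

S. Wang, H. Wang, and L. Huang. Adaptive algorithms for multi-armed bandit with composite and anonymous feedback. *AAAI*, 2021.

J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.
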